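# The Cost of Choosing Landmarks in One Pass: Streaming Kernel PCA Beyond the Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms for kernel PCA approximate the $n\times n$ kernel matrix $G$ to spectral error $\varepsilon n$, which is an $\varepsilon$ fraction of its trace. We ask what it costs to replace the trace by a smaller Schatten norm $\|G\|_{(p)}$. Random Fourier features cannot do so for any $p>1$ without polynomially many features. We therefore study algorithms whose output is spanned by the kernel columns of *landmarks*: stream points that are retained, and cannot be recalled once dropped.

For $1\le p\le2$, $\tilde O(\varepsilon^{-p})$ landmarks suffice offline. We construct shift-invariant kernels on which one pass needs $\Omega(\varepsilon^{-p(p+1)/2})$ landmarks. For $p>2$ and long streams, it needs $\Omega(n^{1-2/p}\varepsilon^{-3})$. These bounds hold even with unlimited memory for deciding what to keep, and in that model we match them for every fixed $p$, up to logarithmic factors. For $p=2$ we also attain the bound in small space: for any kernel with unit diagonal, one pass stores $\tilde O(\varepsilon^{-3})$ points whose columns span an approximation with spectral error $\varepsilon\|G\|_F$.

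## 1 Introduction

Kernel principal component analysis (KPCA) [20] describes points $a_1,\dots,a_n$ by the leading eigenvectors of the matrix $G_{ij}=K(a_i,a_j)$. For large $n$ this matrix cannot be stored. Ghashami, Perry and Phillips [14] gave a streaming algorithm for shift-invariant kernels, SKPCA, which uses space logarithmic in $n$ and describes a matrix $\tilde G$ with $\|G-\tilde G\|_2\le\varepsilon n$.

This guarantee can miss a dominant component. Suppose that $n^{2/3}$ points coincide and the others are far apart. One eigenvalue then accounts for almost all of $\|G\|_F$, yet $\tilde G=0$ meets the guarantee for large $n$. Since $n$ is the sum of the eigenvalues, a natural strengthening is

$$\|G-\tilde G\|_2\le\varepsilon\|G\|_{(p)},\tag{1}$$

where $\|G\|_{(p)}$ is the $\ell_p$ norm of the eigenvalues. The bound of [14] is the case $p=1$.

When all points are either equal or far apart, the eigenvalues are item frequencies, and (1) is essentially the $\ell_p$ heavy hitters problem. For $p\le2$ that problem takes $\tilde O(\varepsilon^{-p})$ counters in one pass. The same number of landmarks achieves (1) offline for every kernel. One might expect $\varepsilon^{-p}$ landmarks to be enough in a stream as well. We show that this fails for every $1<p\le 2$, and we find the correct exponent.

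A **landmark algorithm of capacity $s$** reads the points in order and maintains sets $Y_t\subseteq Y_{t-1}\cup\{t\}$ with $Y_0=\emptyset$ and $|Y_t|\le s$. It outputs a matrix $\tilde G$ whose columns lie in the span of the columns of $G$ indexed by $Y=Y_n$. It may be randomized, and it knows $K$ and $n$. It may use *all* past data to make its decisions and compute its coefficients. The model includes the one-pass Nyström methods, and any KPCA method whose components are combinations of retained points.

**Background and Notation.** Kernels are positive semidefinite (PSD) with $K(x,x)=1$, and $n\ge2$. Write $G=\Phi\Phi^T$, where $\Phi$ has rows $\phi_i^T$. For $B\subseteq[n]$ let $C_B=\sum_{i\in B}\phi_i\phi_i^T$. It has the same nonzero eigenvalues as the submatrix $G_{BB}$. We abbreviate $C_t=C_{[t]}$ and $C=C_n$.

The spectral, Frobenius and Schatten norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$. We put $q=p/(p-1)$, $L=1+2\ln n$ and $f(B)=\sum_{i\in B}f_i$. Constants may depend on $p$, and $\tilde O$ also hides powers of $\log(n/\varepsilon)$.

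Let $P_Y$ be the orthogonal projection onto the span of the columns indexed by $Y$. Every landmark algorithm has error at least $\|G-P_YG\|_2$. The PSD matrix $P_YGP_Y$ has at most twice that error.

### 1.1 Related Work

**Matrix Sketching.** Frequent Directions [16], the sketch inside SKPCA, is the matrix analog of $\ell_1$ heavy hitters. CountSketch [9] gives the $\ell_2$ guarantee for frequencies, and [15] treats $p\le2$. Zhang [25] estimates the sum of a Gaussian kernel matrix in a stream, in fixed dimension.

**Random Fourier Features for Kernel PCA.** The features of Rahimi and Recht [19] underlie [14] and the statistical analysis in [21]. Avron et al. [3] proved lower bounds for them in regularized spectral approximation. Section 2.1 gives a simple example of this kind for (1).

**Nyström-Based Methods for Kernel PCA.** The Nyström method [24] with $O(\varepsilon^{-1}\log(1/\varepsilon))$ uniform landmarks achieves (1) for $p=1$ [17]. Ridge leverage scores improve this when the trace of the spectral tail is small, also in one pass [8, 17]. Wang and Zhang [23] proved lower bounds for the standard Nyström formula and proposed $P_YGP_Y$ instead. Our lower bound allows any formula.

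**Column Sampling.** Errors on the scale of $\|G\|_F$ come from sampling columns by squared length [6, 13]. Sublinear-time methods for PSD matrices [5, 18] use random access to the entries.

Offline, every matrix $G$ has $O(k\log 2k)$ columns with $\|G-P_YG\|_2^2\le\|G-G_k\|_F^2/k$, where $G_k$ is its best rank-$k$ approximation [10]. This gives the first column of bounds in Table 1. For $p\le2$ use $\|G-G_k\|_F^2\le k^{1-2/p}\|G\|_{(p)}^2$, and for $p>2$ use $\|G\|_F^2\le n^{1-2/p}\|G\|_{(p)}^2$.

In online row sampling [11], each vector arrives complete. In a kernel stream, each new point also lengthens every earlier column. Our lower bound exploits this difference.

**Table 1.** Landmarks for $\|G-P_YG\|_2\le\varepsilon\|G\|_{(p)}$. The offline column and the first row are known. The lower bound for $p>2$ needs $n$ large in terms of $\varepsilon$.

| | Offline | One pass, unlimited side memory | One pass, small space |
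|---|---|---|---|
| $p=1$ | $\tilde O(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-1})$ |
| $1<p<2$ | $\tilde O(\varepsilon^{-p})$ | $\tilde\Theta(\varepsilon^{-p(p+1)/2})$ | $\tilde O(\varepsilon^{-3})$ |
| $p=2$ | $\tilde O(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-3})$ |
| $p>2$ | $\tilde O(n^{1-2/p}\varepsilon^{-2})$ | $\tilde\Theta(n^{1-2/p}\varepsilon^{-3})$ | not determined |

### 1.2 Our Results vs. Previous Streaming

Our main result, Theorem 1, is the lower bound in the middle column. For $p>1$ it separates one-pass from offline landmark selection by a power of $1/\varepsilon$. To our knowledge no such separation was known for (1). It uses a shift-invariant kernel built for the given parameters. It does not cover algorithms that synthesize new landmarks or apply nonlinear maps to kernel values.

Theorem 2 matches the lower bound for every fixed $p>1$, with a single reservoir sampling rule. That rule consults all past points, so it is not a small-space algorithm. It shows that the exponents are exact in the model of the lower bound.

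For $p=2$, Theorem 3 selects $\tilde O(\varepsilon^{-3})$ landmarks while storing only that many points and numbers. Since $\|G\|_F\le\|G\|_{(p)}$, it also covers $p<2$.

Theorem 4 computes an explicit $\tilde G$, not necessarily PSD, in the same pass. With $\tilde O(\varepsilon^{-3})$ points it has error $\varepsilon\|G\|_F$ on each fixed unit vector, which is optimal for landmark algorithms up to logarithms. For all unit vectors at once, it uses $\tilde O(\varepsilon^{-4})$ points.

## 2 Lower Bounds

We first show that SKPCA cannot be tuned to achieve (1) in small space. We then turn to landmarks.

### 2.1 Random Fourier Features

The output of SKPCA has its columns in the span of $m$ random vectors $(\sqrt2\cos(\langle\omega_j,a_i\rangle+\gamma_j))_{i\le n}$. For the Gaussian kernel, $\omega_j$ is standard Gaussian and $\gamma_j$ is a uniform phase.

**Lemma 1.** *Let $1<p\le2$ and $m\le N^{1-1/p}/32$. There are at most $2N$ points in $\mathbb R^N$ on which, for the Gaussian kernel and with probability at least $0.9$, every such $\tilde G$ has $\|G-\tilde G\|_2\ge\|G\|_{(p)}/3$.*

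*Proof.* Take $t=\lceil N^{1/p}\rceil$ copies of the origin, and the points $\Delta e_1,\dots,\Delta e_N$. Let $\Delta\to\infty$. Then $G$ tends to $\mathbf 1\mathbf 1^T\oplus I_N$, whose Schatten norm is at most $2t$. The phases at the points $\Delta e_i$ tend in total variation to independent uniform phases. We argue in the limit, where our bounds hold with slack.

Let $Z$ be the $N\times m$ feature matrix of those points. We have $\mathbb E\|Z^TZ/N-I\|_F^2\le m^2/N\le 2^{-10}$. Hence $Z^TZ\succeq(N/2)I$ with probability $0.99$.

Let $z$ be the normalized indicator of the $t$ copies. A combination $y$ of the features with coefficient vector $x$ has $\|y\|^2\ge N\|x\|^2/2$ and $\langle z,y\rangle^2\le2mt\|x\|^2$. So the projection of $z$ onto the span has squared length at most $4mt/N\le1/4$. Since $Gz=tz$, the error is at least $\sqrt3\,t/2$. ∎

### 2.2 Landmark Algorithms

The hard stream has two phases. The first contains many groups, each with one principal direction plus noise. The second is correlated with the noise of one random group. Removing that noise takes many landmarks from the group, and by then most of them are gone.

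We need a matrix that spreads out sparse vectors. We use the following bound [22, Theorem 5.39]. With probability at least $1-2e^{-c\tau^2}$, all singular values of a random $N\times m$ sign matrix, $m\le N$, lie within $\sqrt N\pm(c'\sqrt m+\tau)$. Here $c,c'$ are absolute constants.

**Lemma 2.** *There are constants $c_0>0$ and $A_0\ge1$ such that, for all large $D$, some $H\in\{\pm D^{-1/2}\}^{D\times D}$ satisfies $\|H\|_2\le A_0$ and*

$$\|H^Tx+x'\|\ge\|x\|/2$$

*whenever $x$ and $x'$ each have at most $c_0D$ nonzero entries.*

*Proof.* Choose the signs at random. The norm bound holds with probability tending to one. Fix two supports of size $\lfloor c_0D\rfloor$. Keep the columns of $H^T$ in the support of $x$, and delete the rows in the support of $x'$.

Take $\tau=\sqrt D/4$ and $c_0$ small. The remaining matrix has least singular value at least $1/2$, except with probability $2e^{-cD/16}$. There are at most $(e/c_0)^{2c_0D}$ pairs of supports, so a union bound succeeds for small $c_0$. ∎

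**The kernel.** Let $b$ be a large integer and let $D\ge b^{p(p+1)/2}$ be an integer. Put

$$r=\lceil b^p\rceil,\qquad \lambda=D^{1/p}\ge b,\qquad \rho=\frac{\lambda}{4D}\le\frac14 .$$

Let $Q$ be block diagonal, with $r$ copies of

$$\begin{pmatrix}(1-\rho)I+\rho\mathbf 1\mathbf 1^T& H/(2A_0)\\ H^T/(2A_0)& I\end{pmatrix}.$$

This matrix has unit diagonal. It is PSD because $\|H/(2A_0)\|_2\le1/2$. Let $\zeta$ be the vector of signs of a centered Gaussian vector with covariance $Q$. On $\mathbb R^{2rD}$ define the shift-invariant PSD kernel

$$K(x,y)=\mathbb E\cos\big(\tfrac\pi2\langle\zeta,x-y\rangle\big).$$

On standard basis vectors, Sheppard's arcsine formula gives $K(e_u,e_v)=\mathbb E\zeta_u\zeta_v=\frac2\pi\arcsin Q_{uv}$. The basis vectors therefore form $r$ mutually orthogonal groups, each with kernel matrix

$$\begin{pmatrix}(1-\kappa)I+\kappa\mathbf 1\mathbf 1^T&\mu H\\ \mu H^T& I\end{pmatrix},\qquad \frac{2\rho}{\pi}\le\kappa\le\rho,\quad \frac1{\pi A_0}\le\mu\le\frac1{2A_0}.$$

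Call the first $D$ points of a group *early* and the other $D$ *late*.

**The stream.** First present the early points of all groups. Then choose a group $g$ uniformly at random, and present $b$ copies of each of its late points. Thus $n=(r+b)D\le3b^pD$.

An early block has one eigenvalue $\Lambda=1-\kappa+\kappa D\in[\lambda/7,\lambda]$, and its other eigenvalues are at most $1$. The second phase has $D$ nonzero eigenvalues, all equal to $b$. Since $C$ is the sum of the contributions of the two phases,

$$\|G\|_{(p)}\le(2rD)^{1/p}+bD^{1/p}\le5b\lambda.\tag{2}$$

Let $z$ be the normalized indicator of the early points of group $g$.

**Lemma 3.** *There is a constant $c_1>0$ such that the following holds for large $b$. If $|Y|\le c_0D$ and $Y$ contains $m\le c_1bD/\lambda^2$ early points of group $g$, then $\|(I-P_Y)Gz\|\ge\lambda/10$.*

*Proof.* Let $y$ be a unit vector in the span of the columns in $Y$. Let $x\in\mathbb R^D$ hold its coefficients on the early points of group $g$. Let $x'_j$ be its total coefficient on the copies of late point $j$.

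On each copy of late point $j$, the entry of $y$ is $(\mu H^Tx+x')_j$. Hence $\|\mu H^Tx+x'\|\le b^{-1/2}$. Lemma 2 gives $\|x\|\le2/(\mu\sqrt b)$. The triangle inequality then gives $\|x'\|=O(b^{-1/2})$.

The vector $Gz$ equals $\Lambda z$ on the early points. On each copy of the late points it equals $\mu H^T\mathbf 1/\sqrt D$, which has norm at most $1/2$. By the symmetry of $G$,

$$|\langle z,y\rangle|\le\frac{\Lambda|\mathbf 1^Tx|}{\sqrt D}+\frac{\|x'\|}2=O\Big(\frac{\lambda\sqrt{m/D}+1}{\sqrt b}\Big).$$

This is at most $1/2$ for small $c_1$ and large $b$. So $\|P_Yz\|\le1/2$, and

$$\|(I-P_Y)Gz\|\ge\frac{\sqrt3}2\Lambda-\frac{\sqrt b}2\ge\frac\lambda{10}.\qquad∎$$

Combining Lemma 3 with the random choice of $g$ gives the main result.

**Theorem 1.** *Fix $p\ge1$. There is $c_p>0$ such that, for all small $\varepsilon$, some shift-invariant kernel and some length $n$ have the following property. Consider any landmark algorithm whose capacity is at most*

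- *$c_p\,\varepsilon^{-p(p+1)/2}$ if $p\le2$, where $n\le\varepsilon^{-p(p+3)/2}$;*
- *$c_p\,n^{1-2/p}\varepsilon^{-3}$ if $p>2$, where $n$ can be taken arbitrarily large.*

*Then there are a stream and a unit vector $z$ such that $\|(G-\tilde G)z\|>\varepsilon\|G\|_{(p)}$ with probability at least $0.9$.*

*Proof.* Take $b=\lfloor1/(100\varepsilon)\rfloor$. Suppose that the capacity satisfies

$$s\le c\,b^{p+1}D^{1-2/p},\qquad c=\min(c_0,c_1/10).\tag{3}$$

Since $D\ge b^{p(p+1)/2}$, this implies $s\le c_0D$.

The set held at the end of the first phase is independent of $g$, and no early point can be added later. So $\mathbb E m\le s/r\le c\,bD/\lambda^2$. By Markov's inequality, Lemma 3 applies with probability at least $0.9$. The vector $\tilde Gz$ lies in the range of $P_Y$, so by (2) the error is then at least $\lambda/10\ge2\varepsilon\|G\|_{(p)}$. By averaging, the same probability bound holds for some fixed $g$.

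For $p\le2$ choose $D=\lceil b^{p(p+1)/2}\rceil$. The right side of (3) is then at least $cD/4$. For $p>2$ choose any larger $D$. As $D\ge n/(3b^p)$, the right side is at least $c\,b^3n^{1-2/p}/3$. ∎

## 3 Algorithms and Analysis

The first algorithm weighs each point by the increase that it causes in $\|G\|_{(p)}^p$.

> **Algorithm 1: SchattenReservoir**
> **Input:** the stream, $K$, $p>1$, and a number of reservoirs.
> Mark each reservoir *uniform* or *weighted* by a fair coin.
> **for** $t=1,\dots,n$:
> 1. Set $w_t=\|C_t\|_{(p)}^p-\|C_{t-1}\|_{(p)}^p$.
> 2. Each uniform reservoir independently switches to $t$ with probability $1/t$.
> 3. Each weighted reservoir independently switches to $t$ with probability $w_t/w([t])$.
>
> **Return** the set $Y$ of points in the reservoirs.

The reservoirs end as independent draws from

$$\pi_i=\frac1{2n}+\frac{w_i}{2\|G\|_{(p)}^p}.$$

Computing $w_t$ needs the past points, even for $p=2$. The second algorithm avoids this by comparing each stored point with the points that come *after* it. Counting later occurrences is an idea from frequency moment estimation [2, 7]. We place it in a merge-and-reduce tree [4].

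> **Algorithm 2: MergeResample**
> **Input:** the stream, $K$, and an integer $s\ge L$.
> **for** $t=1,\dots,n$:
> 1. Store $a_t$ with weight $\xi_t=1$ and counter $d_t=0$.
> 2. Add $K(a_i,a_t)^2$ to $d_i$ for every stored $i$, including $t$.
> 3. Let $I=(t-2^h,t]$, where $2^h$ is the largest power of two dividing $t$. Let $Z=\sum_{i\in I}\xi_id_i$.
> 4. Draw $s$ times independently from $I$, with probabilities $\xi_id_i/Z$. Let $N_i$ count the draws of $i$.
> 5. For stored $i\in I$ set $\xi_i=N_iZ/(sd_i)$. Discard the points of weight zero.
>
> **Return** the stored points, weights and counters.

**An explicit approximation.** Run independent copies $0,1,\dots,T$ of Algorithm 2. From copy $0$ compute the scale $F=(4\sum_i\xi_id_i)^{1/2}$. Let $\Xi_j$ be the diagonal matrix of the weights of copy $j$, and define

$$\tilde G=G-(I-G\Xi_T/F)\cdots(I-G\Xi_1/F)\,G.\tag{4}$$

This is a Richardson iteration with a fresh sample at each step, as in the stochastic Neumann series of [1]. Expanding the product shows that $\tilde G=G_{[n],Y}WG_{Y,[n]}$. Here $Y$ is the set of all stored points, and $W$ depends only on $G_{YY}$, $F$ and the weights. The same formula defines an approximate kernel on new points.

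**Space:** The binary expansion of $t$ splits $[t]$ into at most $L$ resampled intervals. So one copy stores $O(sL)$ points and numbers.

**Train Time:** One copy uses $O(sL)$ kernel evaluations and $\tilde O(s)$ other operations per arrival.

**Test Time:** One value of the approximate kernel can be computed from (4) with $\tilde O((Ts)^2)$ kernel evaluations and $\tilde O(Ts)$ space, without forming $W$.

## 4 Error Analysis

We prove two kinds of bounds:

- "For all" bounds on $\|G-P_YG\|_2$, for both algorithms.
- "For each" and "for all" bounds on the explicit matrix (4).

First we bound the progress made by one batch of landmarks. Then we show that logarithmically many batches remove all large singular values of the residual. What remains for each algorithm is a variance estimate.

### 4.1 Progress in One Round

The first lemma turns a bound for sets into a bound for moments.

**Lemma 4.** *Let $\pi_i>0$, $f_i\ge0$ and $a>1$. Suppose that $\sum_i\pi_i\le n^2\min_i\pi_i$, and that $f(B)\le\Gamma\pi(B)^{1-1/a}$ for all $B$. Then $\sum_i\pi_i(f_i/\pi_i)^a\le L\Gamma^a$.*

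*Proof.* Order the indices so that $x_i=f_i/\pi_i$ is nonincreasing, and put $\Pi_j=\pi([j])$. Then $x_j\Pi_j\le f([j])\le\Gamma\Pi_j^{1-1/a}$, so $x_j^a\le\Gamma^a/\Pi_j$. Finally, $\sum_j\pi_j/\Pi_j\le1+\ln n^2$. ∎

A *round* adds to $Y$ the support of a fresh random vector $\xi$ with $\mathbb E\xi=\mathbf 1$ and $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(v)$. Write $\Xi=\operatorname{diag}(\xi)$. Each entry of a product $A(\Xi-I)A'$ is linear in $\xi-\mathbf 1$, so

$$\mathbb E\|A(\Xi-I)A'\|_F^2\le\sum_iv_i\|A_{\cdot i}\|^2\|A'_{i\cdot}\|^2.\tag{5}$$

Let $X=(I-P_Y)G$ be the residual before the round, and let $X'=(I-P')G=(I-P')X$ be the residual after it. The next lemma follows the analysis of adaptive sampling [12], although our samples do not depend on $X$.

**Lemma 5.** *Let $U$ consist of $j$ orthonormal right singular vectors of $X$, with singular values at least $\theta>0$. Then*

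$$\mathbb E\|X'U\|_F^2\le\sum_iv_if_i\ell_i,\qquad f_i=\phi_i^TM\phi_i,\quad \ell_i=\phi_i^TM'\phi_i.$$

*Here $M$ and $M'$ are PSD, $\sum_i\ell_i=j$, and for every $a\ge1$ we have $\|M\|_{(a)}\le\|X\|_{(a)}$ and $\|M'\|_{(a)}\le j^{1/a}/\theta$.*

*Proof.* Since $(I-P')X\Xi=0$, we have $X'U=(I-P')X(I-\Xi)U$. Apply (5), with $f_i=\|X_{\cdot i}\|^2$ and $\ell_i=\|U_{i\cdot}\|^2$.

For $f_i$ take $M=\Phi^T(I-P_Y)\Phi$. It has the same nonzero eigenvalues as the PSD matrix $X(I-P_Y)$.

The singular value decomposition of $X$ gives $U=GV$ for some $V$ with $\|V\|_2\le1/\theta$. Take $M'=\Phi^TVV^T\Phi$. Its rank is at most $j$, and $\|M'\|_2=\|V^TGV\|_2=\|V^TU\|_2\le1/\theta$. ∎

**Lemma 6.** *Let $R=\lceil\log_2(20n)\rceil$. Suppose that each of $R$ rounds, given the past, satisfies $\mathbb E\|X'U\|_F^2\le j\theta^2/2$ for every $U$ as in Lemma 5. Then with probability at least $0.95$, the final residual has spectral norm at most $\theta\sqrt{R+1}$.*

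*Proof.* Before round $h$, let $j_h$ count the singular values of $X$ above $\theta\sqrt h$, and let $U$ hold their right singular vectors. Then

$$X'X'^T\preceq X'UU^TX'^T+h\theta^2I.$$

So $j_{h+1}\le\|X'U\|_F^2/\theta^2$, and $\mathbb Ej_{h+1}\le\mathbb Ej_h/2$. Since $j_1\le n$, we get $\mathbb Ej_{R+1}\le1/20$. ∎

From now on put $\theta_*=\varepsilon/\sqrt{R+1}$.

### 4.2 "For All" Bound for Algorithm 1

The weights are fixed on arrival, yet they control every subset of the stream. The proof uses a telescoping sum of resolvents, a device familiar from online sampling [11].

**Lemma 7.** *For $p>1$ and every $B\subseteq[n]$, $\|C_B\|_{(p)}^p=O(w(B))$.*

*Proof.* Zeroing the off-diagonal blocks of a PSD matrix does not increase its Schatten norm. Applied to $G_{[t][t]}$, this gives $w_t\ge1$. Convexity of $x\mapsto\operatorname{tr}(C_{t-1}+x\phi_t\phi_t^T)^p$ gives $w_t\ge p\,\phi_t^TC_{t-1}^{p-1}\phi_t$.

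Let $k=\lceil p\rceil$ and $\chi(x)=\prod_{u=1}^kx/(x+u)$. Then $0\le\chi(x)\le\min(1,x^k)$ for $x\ge0$. Partial fractions give $1-\chi(x)=\sum_u\alpha_u/(x+u)$ for some constants $\alpha_u$. For $\theta\ge1$, split $\phi_t=h_t+y_t$ with

$$h_t=\chi(C_{t-1}/\theta)\phi_t,\qquad y_t=\theta\sum_{u=1}^k\alpha_u(C_{t-1}+u\theta I)^{-1}\phi_t .$$

Fix $u$ and write $J_t=(C_t+u\theta I)^{-1}$. By the Sherman–Morrison formula,

$$J_{t-1}\phi_t\phi_t^TJ_{t-1}=(1+\phi_t^TJ_{t-1}\phi_t)(J_{t-1}-J_t)\preceq2(J_{t-1}-J_t).$$

These terms sum over $t$ to at most $(2/\theta)I$. By Cauchy–Schwarz, $2\sum_ty_ty_t^T\preceq A\theta I$ for a constant $A$. Hence $C_B\preceq2\sum_{t\in B}h_th_t^T+A\theta I$, and

$$\operatorname{tr}(C_B-A\theta I)_+\le2\sum_{t\in B}\|h_t\|^2 .$$

Multiply by $\theta^{p-2}$ and integrate over $\theta\ge1$. On the left, each eigenvalue $x\ge4A$ contributes $\Omega(x^p)$, from the range $x/(4A)\le\theta\le x/(2A)$. On the right, $\int_0^\infty\chi(x/\theta)^2\theta^{p-2}\,d\theta=O(x^{p-1})$, so the total is $O(w(B))$.

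The eigenvalues below $4A$ add at most $(4A)^{p-1}\operatorname{tr}C_B$ to $\|C_B\|_{(p)}^p$. Since $\operatorname{tr}C_B=|B|\le w(B)$, this is also $O(w(B))$. ∎

Now rescale $G$ so that $\|G\|_{(p)}=1$. Let a round consist of $s$ reservoirs, and set $\xi_i=N_i/(s\pi_i)$, where $N_i$ counts those that hold $i$. We may take $v_i=1/(s\pi_i)$.

**Lemma 8.** *For some $\gamma=O(L/s)$, and every $U$ as in Lemma 5,*

$$\mathbb E\|X'U\|_F^2\le\begin{cases}\gamma\,\|X\|_{(q)}\,j^{1/p}\,\theta^{1-p}&\text{if }1<p\le2,\\ \gamma\,n^{1-2/p}\,j/\theta&\text{if }p>2.\end{cases}$$

*Proof.* Write $[f]_a=(\sum_i\pi_i(f_i/\pi_i)^a)^{1/a}$. By Lemma 5, it suffices to bound $\frac1s\sum_if_i\ell_i/\pi_i$.

Lemma 7 gives $\|C_B\|_{(p)}=O(\pi(B)^{1/p})$. Also $\ell(B)=\operatorname{tr}(M'C_B)\le\|M'\|_{(q)}\|C_B\|_{(p)}$, and likewise for $f$. So Lemma 4 gives

$$[\ell]_q=O(L^{1/q}j^{1/q}/\theta),\qquad [f]_q=O(L^{1/q}\|X\|_{(q)}).$$

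If $p\le2$, use Hölder's inequality twice, with $\frac1p=(2-p)+\frac{p-1}q$ and $[\ell]_1=j$:

$$\sum_if_i\ell_i/\pi_i\le[f]_q[\ell]_p\le[f]_q\,[\ell]_1^{2-p}\,[\ell]_q^{p-1}=O\big(L\|X\|_{(q)}\,j^{1/p}\theta^{1-p}\big).$$

If $p>2$, use $\|M\|_{(p)}\le1$ and $\operatorname{rank}C_B\le|B|\le2n\pi(B)$ to get

$$f(B)\le\|C_B\|_{(q)}\le|B|^{1-2/p}\|C_B\|_{(p)}=O\big(n^{1-2/p}\pi(B)^{1-1/p}\big).$$

Lemma 4 gives $[f]_p=O(L^{1/p}n^{1-2/p})$. The sum is at most $[f]_p[\ell]_q$, which proves the claim. ∎

For $p\le2$ we must first make $\|X\|_{(q)}$ small. Note that $q\ge2$ in this range.

**Lemma 9.** *Let $1<p\le2$ and $0<\beta<1$. Suppose that $\gamma\le\eta\beta^p$, where $\eta=((1-2^{1-p})/4)^q$. After $\lceil\log_2(1/\beta)\rceil$ rounds, $\mathbb E\|X\|_{(q)}\le3\beta^{2-p}$.*

*Proof.* Consider one round, and put $a=\|X\|_{(q)}$. For $h\ge0$ let $\theta=2^h\beta$, and let $U_h$ hold the right singular vectors with singular values in $(\theta,2\theta]$. There are $j\le(a/\theta)^q$ of them, and $\|X'U_h\|_2\le2\theta$. By Lemma 8 and the identity $q/p=q-1$,

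$$\mathbb E\|X'U_h\|_{(q)}^q\le(2\theta)^{q-2}\,\mathbb E\|X'U_h\|_F^2\le2^{q-2}\gamma\,\theta^{-p}a^q .$$

Thus $\mathbb E\|X'U_h\|_{(q)}\le2\eta^{1/q}2^{-h(p-1)}a$. These terms sum over $h$ to at most $a/2$.

The remaining singular values are at most $\beta$, and their $p$-th powers sum to at most $1$. They contribute at most $(\beta^{q-p})^{1/q}=\beta^{2-p}$. Therefore

$$\mathbb E\|X'\|_{(q)}\le\tfrac12\|X\|_{(q)}+\beta^{2-p}.$$

Iterate, starting from $\|G\|_{(q)}\le1$. ∎

Lemmas 6, 8 and 9 together match the lower bound.

**Theorem 2.** *Fix $p>1$ and let $0<\varepsilon<1$. For every kernel with unit diagonal, Algorithm 1 achieves $\|G-P_YG\|_2\le\varepsilon\|G\|_{(p)}$ with probability at least $0.9$. It uses unrestricted side memory, and its capacity is $\tilde O(\varepsilon^{-p(p+1)/2})$ if $p\le2$ and $\tilde O(n^{1-2/p}\varepsilon^{-3})$ if $p>2$.*

*Proof.* For $p>2$, choose $s$ so that $\gamma n^{1-2/p}\le\theta_*^3/2$. Then apply Lemmas 8 and 6.

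For $p\le2$, set $\beta^2=\theta_*^{p+1}/120$ and choose $s=O(L\beta^{-p})$ as Lemma 9 requires. With probability at least $0.95$, its rounds leave $\|X\|_{(q)}\le60\beta^{2-p}$. Later rounds cannot increase this norm. By Lemma 8, each of them satisfies

$$\mathbb E\|X'U\|_F^2\le60\beta^2\,j\,\theta_*^{1-p}=j\theta_*^2/2 .$$

Lemma 6 now applies. There are $O(\log(n/\varepsilon))$ rounds, and $\beta^{-p}=\tilde O(\varepsilon^{-p(p+1)/2})$. ∎

### 4.3 "For All" Bound for Algorithm 2

The next lemma shows that the sample estimates every PSD linear measurement of $C$ with variance on the scale of $\|G\|_F^2$.

**Lemma 10.** *The final weights of Algorithm 2 satisfy $\mathbb E\xi=\mathbf 1$ and $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(v)$, for a vector $v$ with the following property. With $\gamma=6L^2/s$, every PSD matrix $M$ has*

$$\sum_iv_i(\phi_i^TM\phi_i)^2\le\gamma\|G\|_F^2\|M\|_F^2.\tag{6}$$

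*Proof.* Give future points weight $1$ and discarded points weight $0$. When $I$ is resampled, a stored point $i\in I$ has the counter

$$d_i^I=\sum_{j\in I,\ j\ge i}G_{ij}^2\ge1 .$$

This value is not random, and we define it for all $i\in I$.

A resampling step preserves $\xi$ in conditional expectation. Its conditional covariance on $I$ is

$$\frac1s\Big(\operatorname{diag}(\xi_iZ/d_i^I)-\xi\xi^T\Big).$$

Covariances of martingale increments add. So the off-diagonal covariances are never positive, and $\mathbb E\xi_i\xi_j\le1$ for $i\ne j$.

If $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(v)$ before the step, then $\mathbb E[\xi_iZ]\le d^I(I)+v_id_i^I$. It therefore suffices to increase $v_i$ by $(d^I(I)/d_i^I+v_i)/s$. Each point lies in at most $L\le s$ resampled intervals. So at the end

$$v_i\le\frac es\sum_{I\ni i}\frac{d^I(I)}{d_i^I}.$$

Let $f_i=\phi_i^TM\phi_i$. For $B\subseteq I$,

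$$f(B)\le\|M\|_F\|G_{BB}\|_F\le\|M\|_F\sqrt{2d^I(B)} .$$

Lemma 4 gives $\sum_{i\in I}f_i^2/d_i^I\le2L\|M\|_F^2$. Intervals of equal length are disjoint, so $\sum_Id^I(I)\le L\|G\|_F^2$. Combining these bounds proves (6). ∎

**Theorem 3.** *Let $0<\varepsilon<1$. For every kernel with unit diagonal, one pass storing $\tilde O(\varepsilon^{-3})$ points and real numbers selects a set $Y$ with $\|G-P_YG\|_2\le\varepsilon\|G\|_F$, with probability at least $0.95$.*

*Proof.* Run $R$ independent copies of Algorithm 2 with $s=\lceil12L^2/\theta_*^3\rceil$, and treat each copy as a round. Rescale so that $\|G\|_F=1$. By Lemma 5, Cauchy–Schwarz and (6),

$$\mathbb E\|X'U\|_F^2\le\gamma\|M\|_F\|M'\|_F\le\gamma\sqrt j/\theta_*\le j\theta_*^2/2 .$$

Apply Lemma 6. ∎

### 4.4 "For Each" Bound for the Explicit Approximation

Theorem 3 finds a good span, but it does not compute the projection onto that span. The matrix (4) is available as soon as the pass ends.

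**Theorem 4.** *Let $0<\varepsilon<1$. For every kernel with unit diagonal, the parameters of (4) can be chosen to give either of the following, with probability at least $0.9$.*

1. *With $\tilde O(\varepsilon^{-3})$ stored points and numbers, $\|(G-\tilde G)z\|\le\varepsilon\|G\|_F$ for any one fixed unit vector $z$.*
2. *With $\tilde O(\varepsilon^{-4})$ stored points and numbers, $\|G-\tilde G\|_2\le\varepsilon\|G\|_F$.*

*Proof.* We begin with the scale. The final counters satisfy $d_i=\sum_{j\ge i}G_{ij}^2\le\phi_i^TC\phi_i$. So $F^2/4$ has mean between $\|G\|_F^2/2$ and $\|G\|_F^2$. By (6), its variance is at most $\gamma\|G\|_F^4$. Except with probability $16\gamma$, we have

$$\|G\|_F^2\le F^2\le5\|G\|_F^2 .$$

Condition on such a value of $F$, and rescale so that $F=1$. Then $\|C\|_F\le1$, and $A=I-C$ satisfies $0\preceq A\preceq I$.

Let $V$ be either $z$ or the identity matrix. Define $E_0=\Phi^TV$ and $E_j=(I-\Phi^T\Xi_j\Phi)E_{j-1}$. Then $(G-\tilde G)V=\Phi E_T$. The mean of this matrix is $\Phi A^T\Phi^TV$, where $A^T$ here denotes the $T$-th power of $A$. Its spectral norm is at most $\max_{0\le x\le1}x(1-x)^T\le1/T$.

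Put $\Sigma_j=\mathbb E[E_jE_j^T]$ and $\Delta_j=\Phi^T(\Xi_j-I)\Phi$. By independence,

$$\Sigma_j=A\Sigma_{j-1}A+N_j,\qquad N_j=\mathbb E[\Delta_j\Sigma_{j-1}\Delta_j].$$

For PSD $M$, inequalities (5) and (6) and Cauchy–Schwarz give $\operatorname{tr}(MN_j)\le\gamma\|M\|_F\|\Sigma_{j-1}\|_F$. Taking $M=N_j$ shows that $\|N_j\|_F\le\gamma\|\Sigma_{j-1}\|_F$.

Let $b_j=\|A^j\Sigma_0A^j\|_F$ and $S_j=\sum_{i<j}\|\Sigma_i\|_F$. Unrolling the recurrence gives $\|\Sigma_j\|_F\le b_j+\gamma S_j$, so $S_{j+1}\le(1+\gamma)S_j+b_j$. If $\gamma T\le1$, it follows that

$$\mathbb E\|\Phi E_T-\mathbb E\Phi E_T\|_F^2=\sum_{j=1}^T\operatorname{tr}(CA^{T-j}N_jA^{T-j})\le\gamma S_T\le e\gamma\sum_{j<T}b_j.\tag{7}$$

Take $T=\lceil20/\varepsilon\rceil$, and let $c$ be a small constant.

For $V=z$ we have $b_j\le\max_{0\le x\le1}x(1-x)^{2j}\le1/(j+1)$. So (7) is at most $e\gamma(1+\ln T)$, and we choose $\gamma\le c\varepsilon^2/\ln T$.

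For $V=I$ we have $b_j\le1$. So (7) is at most $e\gamma T$, and we choose $\gamma\le c\varepsilon^3$.

In both cases Markov's inequality completes the proof. The copies store $O(TL^3/\gamma)$ points and numbers in total. ∎

**Summary.** For landmark algorithms, the trace in the guarantee of [14] can be replaced by a Schatten norm, with at most polylogarithmic dependence on $n$, exactly when $p\le2$. In that range, having to discard points raises the number of landmarks from $\varepsilon^{-p}$ to $\varepsilon^{-p(p+1)/2}$, up to logarithms. Three questions remain open:

- Is the same exponent attainable in small space for $1<p<2$?
- Can the second part of Theorem 4 be improved to $\tilde O(\varepsilon^{-3})$?
- Does a comparable separation hold for the Gaussian kernel?
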